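# Dynamic sampling and the transfinite Vapnik-Chervonenkis dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept class can be pac-learned from one sample of fixed size exactly when its VC dimension is finite. Linial, Mansour and Rivest showed that classes of infinite VC dimension can become learnable when examples are drawn in stages. We determine the number of stages needed, for every class satisfying the usual measurability condition. We extend the VC dimension to ordinal values and prove that *a class is learnable in $k$ stages if and only if its dimension is less than $\omega\cdot k$*. The answer is the same whether or not the target lies in the class. Every number of stages occurs, already among classes of finite unions of intervals. Finally, the dimension is countable exactly when some algorithm, deciding for itself when to stop, can compete with the best concept on arbitrarily labeled data. These are also exactly the universal Glivenko-Cantelli classes.

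## 1 Introduction

### 1.1 Learning in Stages

Let $\mathcal C$ be a class of subsets of an instance space $X$. An algorithm receives parameters $\epsilon,\delta$ and independent examples $(x,b)\in X\times\{0,1\}$ from an unknown distribution. We write $P$ for the distribution of the instance $x$, and $\beta$ for the infimum of the error rates of the concepts in $\mathcal C$. The algorithm must halt with probability one. With probability at least $1-\delta$ its output must have error rate at most $\beta+\epsilon$. There are three versions of this task.

1. In *pac-learning*, the labels are given by a target $T\in\mathcal C$.
2. In *approximation*, the labels are given by an arbitrary Borel set $T$, and the output must belong to $\mathcal C$. If this is possible, $\mathcal C$ is an *approximation class* [19].
3. In *agnostic learning*, the distribution of the examples is arbitrary.

Examples are drawn in *stages*. The first stage has a fixed size $M\ge1$. After each stage the algorithm either halts or announces the size of the next one. It may use a random seed, and we place no limit on its computation.

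To treat bounded and unbounded numbers of stages together, we use ordinal counters in the manner of Freivalds and Smith [11]. Let $\xi$ be a countable ordinal. An algorithm has *depth* $\xi$ if its first stage carries the counter $\xi$, and each later stage is announced together with a strictly smaller counter. Thus depth $k-1$ means at most $k$ stages. Recall that every ordinal is uniquely of the form $\omega\xi+j$ with $j$ finite, and that the limit ordinals are the $\omega\xi$ with $\xi\ge1$.

We use the standard measurability conventions, as in [7]. The space $X$ is Polish. The class is $\mathcal C=\{C_p:p\in\Pi\}$, where $\Pi$ is a standard Borel space and the relation $x\in C_p$ is Borel. A *subclass* is given by a nonempty Borel subset of $\Pi$. "Measurable" means universally measurable, and algorithms are measurable maps. Analytic sets are measurable, and they admit measurable selections by the Jankov-von Neumann theorem [15].

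### 1.2 Previous Results about Dynamic Sampling

The case of one stage is classical.

**Theorem 1.1** [Vapnik and Chervonenkis [27]; Blumer, Ehrenfeucht, Haussler and Warmuth [5]] *A class is pac-learnable in one stage if and only if its VC dimension is finite.*

Linial, Mansour and Rivest [19] introduced dynamic sampling and examined the number of stages for two classes.

**Theorem 1.2** [19] *The class of all subsets of a countable set is pac-learnable in two stages. Learning the class $\mathcal C_{FI}$ of finite unions of intervals takes $\Theta(\log\log n)$ stages, if the number of examples must be polynomial in the number $n$ of intervals of the target.*

They also asked which classes of infinite VC dimension are approximation classes, and whether a dynamic learner can always be made consistent with its examples.

With unlimited stages and unrestricted output, pac-learning is always possible in our setting: run a universally consistent rule and test its hypotheses on fresh data. What remains to be understood is how many stages are needed, and what happens when $\beta$ is unknown.

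Nonuniform learning [4,1] and universal learning [7,14] let the sample size depend on the target or the distribution, but do not count the stages needed to find it. Two-stage procedures in statistics go back to Stein [23], and stopping rules based on Rademacher averages appear in [16]. Rounds of sampling are studied in [13] for several distributions and finite VC dimension. Dughmi and Pour [9] study error guarantees that can be certified from unlabeled data. We know of no earlier characterization of $k$-stage learnability for any $k\ge2$.

### 1.3 Our contributions

We define a dimension $\dim\mathcal C$, which is a countable ordinal or $\infty$. Its definition mentions only shattered sets and countable decompositions. It equals the VC dimension whenever either is finite.

Our main result (Theorem 3.1) is that if
$$\dim\mathcal C=\omega\cdot(k-1)+j,$$
then exactly $k$ stages are needed, for each of the three tasks. For fixed $\epsilon,\delta\le1/4$, the smallest first stage of a $k$-stage algorithm has size between $\Omega(\sqrt j)$ and $O(j+1)$, and both orders of growth occur. Theorem 1.1 is the case $k=1$. For every $k$ we exhibit a subclass of $\mathcal C_{FI}$ that needs exactly $k$ stages.

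Next we show that the dimension is countable if and only if agnostic learning is possible with any number of stages (Theorem 4.2). This is also equivalent to the universal Glivenko-Cantelli property. Along the way we characterize approximation classes under a separability condition, and confirm a suspicion expressed in [19].

Several ideas are borrowed. Ranks defined by repeatedly splitting points were used by Shelah [22] and by Kubiś and Shelah [17] to study perfect homogeneous sets, and our construction of a Cantor set follows theirs. Our rank permits countable decompositions only at limit ordinals, which is what makes it extend the VC dimension. The counting of boxes by convexity is due to Erdős [10]. The birthday comparison between a distribution and its empirical measure is used in [12,9]. Other ordinal dimensions have been introduced for inductive inference [20] and for learning rates [7].

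## 2 The idea of the transfinite dimension

### 2.1 An example – many intervals in a narrow window

Let $\mathcal F_1$ consist of the subsets of $[0,1]$ that, for some $l$, are unions of $l$ intervals and have diameter at most $1/l$. Every neighborhood of every point contains arbitrarily large shattered sets, so the location of one instance does not bound the difficulty of learning.

Pairs of instances do better, because a large shattered set contains many very close pairs. A first stage can find a distance below which pairs of distinct instances are rare. This distance determines a sufficient size for a second stage.

Now take unions of $l$ members of $\mathcal F_1$, again within a window of length $1/l$. One stage bounds $l$. A second stage, whose size depends on that bound, looks inside the $l$ smaller windows, and a third stage learns. The definition below records such alternations between enlarging a tuple and asking a question about it.

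### 2.2 Small sets of tuples

A tuple $(x_1,\dots,x_m)$ is *shattered* if concepts of $\mathcal C$ label it in all $2^m$ ways. Its entries are then distinct. The set $S_m$ of shattered $m$-tuples is analytic.

For $E\subseteq X^m$ and $i\le m$, the *splitting* of $E$ at coordinate $i$ is
$$\partial_iE=\{(x_1,\dots,x_i,x_i',\dots,x_m):\ (x_1,\dots,x_i,\dots,x_m)\in E,\ (x_1,\dots,x_i',\dots,x_m)\in E\}.$$

**Definition 2.1** *For countable ordinals $\alpha$ we define when a measurable set $E\subseteq X^m$ is $\alpha$-small.*

1. *$E$ is $0$-small if it contains no shattered tuple.*
2. *$E$ is $(\alpha+1)$-small if $\partial_iE$ is $\alpha$-small for some $i$.*
3. *For a limit ordinal $\lambda$, $E$ is $\lambda$-small if it is a countable union of measurable sets, each of which is $\alpha$-small for some $\alpha<\lambda$.*

*The transfinite VC dimension $\dim\mathcal C$ is the least $\alpha$ such that $X$ is $\alpha$-small. It is $\infty$ if there is none.*

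Let $E[r]\subseteq X^{mr}$ be the set of arrays of $m$ blocks, with $r$ points each, all of whose transversals lie in $E$. A *transversal* picks one point from each block.

**Lemma 2.1** *Let $E\subseteq X^m$ and $F\subseteq X^{m'}$ be measurable.*

*(a) Suppose $\pi:X^{m'}\to X^m$ selects $m$ distinct coordinates and maps every shattered tuple of $F$ into $E$. If $E$ is $\alpha$-small, so is $F$.*

*(b) An $\alpha$-small set is $\alpha'$-small for every countable $\alpha'\ge\alpha$.*

*(c) If $E[r]$ is $\alpha$-small, then $E$ is $(\alpha+m(r-1))$-small. If $E$ is $(\alpha+j)$-small, then $E[r]$ is $\alpha$-small for all $r>j$.*

**Proof:** (a) We use induction on $\alpha$. The case $\alpha=0$ holds because subtuples of shattered tuples are shattered. At a successor, split the coordinate of $F$ that corresponds to the coordinate split in $E$. The hypothesis passes to the two splittings. At a limit, write $E=\bigcup_lE_l$, and decompose $F$ into the sets $F\cap\pi^{-1}(E_l)$ and the $0$-small set $F\setminus\pi^{-1}(E)$.

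(b) If $E$ is $\alpha$-small, then so is $\partial_1E$ by (a). Hence $E$ is $(\alpha+1)$-small. The limit step is immediate.

(c) Allow blocks of unequal sizes. Splitting a coordinate of a set of arrays adds one point to its block. Thus $E[r]$ arises from $E$ by $m(r-1)$ splittings. Conversely, $j$ splittings produce blocks of size at most $j+1$. For $r>j$ the set $E[r]$ projects into the resulting set, and (a) applies. □

Since $\partial_iX^m=X^{m+1}$, we have
$$\dim\mathcal C\le\alpha+j\iff X^{j+1}\text{ is }\alpha\text{-small}.\tag{1}$$
Taking $\alpha=0$ shows that finite values agree with the VC dimension. Similarly, $\dim\mathcal C\le\omega$ means that $X$ is a countable union of measurable sets, on each of which $\mathcal C$ has finite VC dimension. By induction, a set that is $\alpha$-small for $\mathcal C$ is $\alpha$-small for every subclass.

## 3 The number of stages

**Theorem 3.1** *Let $\xi$ be a countable ordinal.*

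*(a) If $\dim\mathcal C\le\omega\xi+j$, then for all $\epsilon,\delta$ there is a deterministic agnostic learner of depth $\xi$ whose first stage has size*
$$O\!\left(\frac{j+\ln(2/\delta)}{\epsilon^2}\right).$$
*Its stage sizes do not depend on the labels. It outputs a concept of $\mathcal C$ with the fewest errors on all the examples drawn.*

*(b) If an algorithm of depth $\xi$, with first stage of size $M$, pac-learns $\mathcal C$ for $\epsilon=\delta=1/4$, then $\dim\mathcal C\le\omega\xi+2M^2$. The algorithm may be randomized, and its output need not lie in $\mathcal C$.*

**Corollary 3.1** *Each of pac-learning, approximation and agnostic learning is possible in $k$ stages if and only if $\dim\mathcal C<\omega\cdot k$.* □

In particular, improving the accuracy or confidence beyond $1/4$ never costs a stage. Also, every $k$-stage pac-learner can be replaced by a consistent $k$-stage learner with output in $\mathcal C$. This answers the consistency question of [19] for bounded numbers of stages.

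### 3.1 Certifying a sample size

Fix $P$ and draw instances $z_1,\dots,z_n$. Call $I\subseteq\{1,\dots,n\}$ shattered if it is empty or $(z_i)_{i\in I}$ is shattered. Let $\mu_I$ be the measure giving mass $1/n$ to each $z_i$ with $i\in I$. For measurable $E\subseteq X^m$ put
$$h_n(E)=\mathbb E\max_{I\text{ shattered}}\mu_I^m(E).$$
The function $h_n$ is monotone and subadditive. At most a fraction $m^2/n$ of all $m$-tuples of indices contain a repetition, so
$$h_n(E)\le P^m(E)+\frac{m^2}n,\qquad\text{and}\qquad h_n(E)\le\frac{m^2}n\ \text{ if $E$ is $0$-small}.\tag{2}$$

Let $\mu$ be any measure of total mass at most one, and let $f$ give the $\mu$-measure of each section of $E$ in direction $i$. By the Cauchy-Schwarz inequality,
$$\mu^m(E)^2=\Big(\int f\,d\mu^{m-1}\Big)^2\le\int f^2\,d\mu^{m-1}=\mu^{m+1}(\partial_iE).\tag{3}$$
Jensen's inequality then gives
$$h_n(E)^2\le h_n(\partial_iE).\tag{4}$$

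Each sampling stage of our procedure uses the device behind the two-stage learner of [19].

**Lemma 3.1** *Let $c:X^m\to\{0,1,2,\dots\}$ be measurable. Let $J$ be its largest value on $\lceil\tau^{-1}\ln(1/\eta)\rceil$ independent tuples from $P^m$. Then $P^m(c>J)\le\tau$ with probability at least $1-\eta$.*

**Proof:** Let $J_0\ge0$ be least with $P^m(c>J_0)\le\tau$. If $J_0>0$, each tuple has $c\ge J_0$ with probability greater than $\tau$. Hence $\Pr[J<J_0]\le\eta$. □

The following procedure applies to an $\alpha$-small set $E\subseteq X^m$. The coordinates and decompositions witnessing smallness are fixed in advance.

**Algorithm "Certify"** $(E,\alpha,\tau,\eta)$:

1. If $\alpha=0$, output $\lceil m^2/\tau\rceil$.
2. If $\alpha=\alpha'+1$, take $i$ such that $\partial_iE$ is $\alpha'$-small, and return Certify$(\partial_iE,\alpha',\tau^2,\eta)$.
3. If $\alpha=\omega\xi$ with $\xi\ge1$, write $E=\bigcup_{l\ge1}E_l$, where $E_l$ is $\alpha_l$-small and $\alpha_l<\alpha$.
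   - Let $c(x)$ be the least $l$ with $x\in E_l$, and let $c=0$ outside $E$.
   - In one stage with counter $\xi$, apply Lemma 3.1 with parameters $\tau/4$ and $\eta/2$ to obtain $J$. If $J=0$, set $J=1$.
   - Run Certify$(E_l,\alpha_l,\frac{\tau}{2J},\frac{\eta}{2J})$ for $l=1,\dots,J$ in parallel.
   - Output the largest of their results and $\lceil4m^2/\tau\rceil$.

Running *in parallel* means that each joint stage performs the next stage of every unfinished call, on separate fresh instances. Its counter is the largest of their counters. These maxima strictly decrease.

**Lemma 3.2** *If $\alpha=\omega\xi+j$, the stages of* Certify *carry strictly decreasing counters in $[1,\xi]$. For every $P$, with probability at least $1-\eta$, its output $N$ satisfies $h_n(E)\le\tau$ for all $n\ge N$.*

**Proof:** We use induction on $\alpha$. Steps 1 and 2 draw no instances themselves, and they are correct by (2) and (4).

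In step 3, each $\alpha_l$ has the form $\omega\xi_l+j_l$ with $\xi_l<\xi$, so all later counters are below $\xi$. With probability at least $1-\eta$, the application of Lemma 3.1 and all $J$ calls succeed. Then for $n\ge N$,
$$h_n(E)\le P^m(c>J)+\frac{m^2}n+\sum_{l\le J}h_n(E_l)\le\frac\tau4+\frac\tau4+\frac\tau2.\qquad\square$$

### 3.2 The learning algorithm

The quantity $nh_n(X)$ is the expected VC dimension of $\mathcal C$ on a sample of size $n$. Deleting a random sample point preserves, on average, a fraction $1-1/n$ of a largest shattered set. Hence $h_n(X)$ is nonincreasing in $n$.

We use the standard uniform convergence bound in terms of the VC dimension on the sample [6, Section 3]. There is an absolute constant $K\ge1$ such that, with probability at least $1-\eta$, the measured and true error rates of every concept, on $n$ examples, differ by at most
$$K\sqrt{h_n(X)+\ln(2/\eta)/n}.\tag{5}$$

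Lemma 3.2 and (5) already give a learner of the right depth. Its first stage is very large, because step 2 squares $\tau$. The next lemma repairs this.

We shall use the following *resampling* fact several times. Draw $z\sim P^n$ and independent uniform indices $a_1,\dots,a_t\in\{1,\dots,n\}$. The indices are distinct except with probability $t^2/n$. Given distinct indices, $z_{a_1},\dots,z_{a_t}$ is a sample from $P$.

**Lemma 3.3** *Suppose $\dim\mathcal C\le\omega\xi+j$ with $\xi\ge1$. Let $m=j+1$ and $\gamma,\eta\in(0,1)$. There is a procedure with strictly decreasing counters in $[1,\xi]$, and with first stage of size*
$$M=\lceil(4m+16\ln(1/\eta))/\gamma\rceil,$$
*whose output $N$ satisfies $h_N(X)\le\gamma$ with probability at least $1-5\eta$.*

**Proof:** By (1), $X^m=\bigcup_lE_l$, where $E_l$ is $\alpha_l$-small and $\alpha_l<\omega\xi$. Put $F_l=E_1\cup\dots\cup E_l$ and
$$\tau=\eta(\gamma/2)^m,\qquad N_0=\big\lceil\max\{M^2/\eta,\ 2\gamma^{-2}\ln(1/\eta)\}\big\rceil .$$
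Draw $M$ instances, and let $J$ be least such that all $m$-tuples formed from them lie in $F_J$. Run Certify$(E_l,\alpha_l,\tau/J,\eta/J)$ for $l\le J$ in parallel. Let $N$ be the largest of the results and $N_0$.

Call $n$ *bad* if $h_n(X)>\gamma$. The bad integers form an initial segment, so it suffices to prove $\Pr[N\le n]\le5\eta$ for each bad $n\ge N_0$. Fix such an $n$.

The calls all succeed except with probability $\eta$. If they succeed and $N\le n$, then $h_n(F_J)\le\tau$. The integers $l$ with $h_n(F_l)\le\tau$ also form an initial segment. So it suffices to prove $\Pr[J\le l]\le4\eta$ for each such $l$.

At a cost of $\eta$ in probability, generate the first stage by resampling from $z\sim P^n$. Let $I$ be a largest shattered set of indices of $z$. If $J\le l$, one of the following occurs.

- $|I|<\gamma n/2$. The mean of $|I|$ exceeds $\gamma n$, and changing one $z_i$ changes $|I|$ by at most one. McDiarmid's inequality bounds this probability by $e^{-\gamma^2n/2}\le\eta$.
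- $|I|\ge\gamma n/2$, but fewer than $m$ of the $M$ indices fall in $I$. The expected number that do is at least $\gamma M/2\ge\max\{2m,8\ln(1/\eta)\}$. Chernoff's bound gives probability at most $\eta$.
- $|I|\ge\gamma n/2$, and the first $m$ indices falling in $I$ give a tuple in $F_l$. These indices are uniform on $I^m$, so the probability is at most $(2/\gamma)^m\,\mathbb E\,\mu_I^m(F_l)\le(2/\gamma)^m\tau=\eta$.

Adding these bounds proves the claim. □

**Algorithm "Transfinite-Learner"**:

1. Let $\eta=\delta/6$ and $\gamma=\epsilon^2/(32K^2)$.
2. If $\xi=0$, let $N=\lceil(j+1)/\gamma\rceil$. Otherwise obtain $N$ from Lemma 3.3. Let $t$ be the number of examples drawn so far.
3. In a last stage, with counter $0$, draw $n=\lceil\max\{N,\ \ln(2/\eta)/\gamma,\ 2t/\epsilon\}\rceil$ examples.
4. Output a concept with the fewest errors on all $t+n$ examples.

**Proof of Theorem 3.1(a):** Except with probability $5\eta$ we have $h_n(X)\le\gamma$. For $\xi=0$ this follows from $h_n(X)\le j/n$. By (5), except with a further probability $\eta$, all error rates measured on the last stage are accurate to within $\epsilon/4$. On that stage, the measured error rate of the output exceeds that of any other concept by at most $t/n\le\epsilon/2$. Its true error rate is therefore at most $\beta+\epsilon$. The choice in step 4 can be made measurably. □

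### 3.3 From an algorithm to a decomposition

Let $L$ pac-learn $\mathcal C$ for $\epsilon=\delta=1/4$. For $x\in S_m$, let $\Pr_x$ refer to the following experiment. Label the entries of $x$ by independent fair coins, and run $L$ with the uniform distribution on these entries. Since $x$ is shattered, every labeling comes from a concept. The probabilities below are measurable functions of $x$, since they are finite averages of integrals over the seed.

**Lemma 3.4** *For $x\in S_m$ and $t\ge1$,*
$$\Pr\nolimits_x[L\text{ halts within }t\text{ examples}]\le\tfrac12+t^2/m.$$

**Proof:** Suppose not. Then $m>2t$. Condition on the seed and the examples of a run that halts within $t$ examples. More than $m/2$ entries are unseen, and their labels are still independent fair coins. With probability at least $1/2$ the output is wrong on at least half of them, and then its error rate exceeds $1/4$. So $L$ fails with probability greater than $1/4$ on average over the labelings, and hence for some target. □

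**Lemma 3.5** *Let $y$ be a shattered array of $m$ blocks of size $r$. Let $G$ be an event determined by the seed and the first $t$ examples. Then $\Pr_y[G]\ge\min_x\Pr_x[G]-t^2/m$, where $x$ ranges over the transversals of $y$.*

**Proof:** Compare the experiment for $y$ with the experiment for a uniformly random transversal. In both, the blocks of the first $t$ examples are independent and uniform. They are distinct except with probability $t^2/m$. Given distinct blocks, both experiments produce independent uniform points of those blocks, with independent fair labels. □

**Proof of Theorem 3.1(b):** Let $G(t,\zeta)$ be the event that, within its first $t$ examples, $L$ halts or completes a stage with counter at most $\zeta$. Put
$$A(m,t,\zeta)=\{x\in S_m:\ \Pr\nolimits_x[G(t,\zeta)]>\tfrac12+t^2/m\}.$$
We prove by induction on $\zeta\le\xi$ that $A(m,t,\zeta)$ is $\omega\zeta$-small for all $m,t\ge1$.

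A stage with counter $0$ is the last one. So $A(m,t,0)$ is empty by Lemma 3.4.

Let $\zeta>0$. For $t'\ge t$ and $\zeta'<\zeta$, let $H(t',\zeta')$ be the event that, after at most $t$ examples, $L$ halts or *announces* a stage that has counter at most $\zeta'$ and ends by example $t'$. This event is determined by the seed and the first $t$ examples, and it implies $G(t',\zeta')$.

The events $H(t',\zeta')$ form a countable directed family whose union contains $G(t,\zeta)$. Therefore $A(m,t,\zeta)$ is covered by the countably many sets
$$B=B(t',\zeta',r)=\Big\{x\in S_m:\ \Pr\nolimits_x[H(t',\zeta')]>\frac12+\frac{t^2}m+\frac{t'^2}{mr}\Big\},\qquad r\ge1 .$$
If $y\in B[r]$ is shattered, Lemma 3.5 gives
$$\Pr\nolimits_y[G(t',\zeta')]\ge\Pr\nolimits_y[H(t',\zeta')]>\frac12+\frac{t'^2}{mr}.$$
That is, $y\in A(mr,t',\zeta')$. By induction and Lemma 2.1(a), $B[r]$ is $\omega\zeta'$-small. By Lemma 2.1(c), $B$ is $(\omega\zeta'+m(r-1))$-small, and this ordinal is less than $\omega\zeta$. Hence $A(m,t,\zeta)$ is $\omega\zeta$-small.

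Finally take $m=2M^2+1$. The event $G(M,\xi)$ is certain, so $A(m,M,\xi)=S_m$. By Lemma 2.1(a), $X^m$ is $\omega\xi$-small. Now apply (1). □

### 3.4 Every number of stages occurs

For each countable $\xi>0$, fix a nondecreasing sequence of ordinals $\xi[l]<\xi$ such that every $\zeta<\xi$ is at most some $\xi[l]$. When $\xi$ is a successor, let every $\xi[l]$ be its predecessor.

Let $\mathcal F_0$ consist of the closed subintervals of $[0,1]$, including single points and the empty set. Let $\mathcal F_\xi$ consist of the sets that, for some $l\ge1$, have diameter at most $1/l$ and are unions of $l$ members of $\mathcal F_{\xi[l]}$. Each $\mathcal F_\xi$ is a subclass of $\mathcal C_{FI}$.

**Lemma 3.6** *Let $\mathcal C$ be a class on $[0,1]$ and let $U_1,\dots,U_m$ be intervals. Suppose $C_1\cup\dots\cup C_m\in\mathcal C$ whenever $C_i\in\mathcal F_\xi$ and $C_i\subseteq U_i$ for all $i$. Then no set $E\subseteq U_1\times\dots\times U_m$ of positive Lebesgue measure is $\omega\xi$-small for $\mathcal C$.*

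**Proof:** We use induction on $\xi$. For $\xi=0$, the set $E$ contains a tuple of distinct points, and that tuple is shattered.

Let $\xi>0$ and suppose $E$ is $\omega\xi$-small. Some $E'\subseteq E$ of positive measure is $(\omega\zeta+j)$-small, with $\zeta<\xi$. Choose $l>j$ with $\xi[l]\ge\zeta$. After shrinking $E'$, we may assume that it lies in a product of intervals $V_i\subseteq U_i$ of length at most $1/l$.

By Lemma 2.1, $E'[l]$ is $(\omega\cdot\xi[l])$-small. By repeated use of (3), it has positive measure. A union of $l$ members of $\mathcal F_{\xi[l]}$ inside $V_i$ belongs to $\mathcal F_\xi$. So the hypothesis of the lemma holds for $\xi[l]$ and the list of intervals in which each $V_i$ is repeated $l$ times. This contradicts the induction hypothesis. □

**Theorem 3.2** *For every countable $\xi$ we have $\omega\xi<\dim\mathcal F_\xi<\omega(\xi+1)$. In particular, $\mathcal F_k$ is learnable in $k+1$ stages but not in $k$.*

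**Proof:** The lower bound is Lemma 3.6 with $m=1$. For the upper bound, by Theorem 3.1(b), it suffices to give a learner of depth $\xi$.

In a sample of size $n$, consider the largest number of points that lie in distinct connected components of a single member of $\mathcal F_\xi$. Let $s_n^\xi$ be the expectation of this number, divided by $n$. Labeling a shattered set alternately shows that $h_n(X)\le2s_n^\xi$. Clearly $s_n^0\le1/n$.

For $\xi>0$ and $J\ge1$, put $q_J=P^2(0<|x-y|<1/J)$. Then
$$s_n^\xi\le\sqrt{q_J+1/n}+\sum_{l\le J}l\,s_n^{\xi[l]}.\tag{6}$$
To see this, consider a member $C_1\cup\dots\cup C_l$ of diameter at most $1/l$. If $l>J$, every two of the counted points are at a distance in $(0,1/J)$. Counting such pairs and applying Jensen's inequality gives the first term. If $l\le J$, the counted points in $C_i$ lie in distinct components of $C_i$. This gives the second term.

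It follows by induction that a bound $s_n^\xi\le\tau$ can be certified, in the sense of Lemma 3.2, with counters in $[1,\xi]$. One stage applies Lemma 3.1 to $c(x,y)=\lceil1/|x-y|\rceil$, with $c=0$ on the diagonal, and finds $J\ge1$ with $q_J\le\tau^2/8$. We then certify $s_n^{\xi[l]}\le\tau/(2J^2)$ for all $l\le J$ in parallel, and require $n\ge8/\tau^2$. The failure probability is divided among these steps. Steps 3 and 4 of Transfinite-Learner complete the algorithm. □

For finite dimension $j$, the first stage must have size $\Omega(j)$ [5]. The square in Theorem 3.1(b) cannot be removed either.

**Theorem 3.3** *Let $\mathcal G_j$ consist of the unions of $j$ members of $\mathcal F_1$. Then $\dim\mathcal G_j\ge\omega+j$. For fixed $\epsilon,\delta$, the class $\mathcal G_j$ has a two-stage learner whose first stage has size $O(\sqrt j)$.*

**Proof:** By Lemma 3.6, $X^j$ is not $\omega$-small, which gives the first claim.

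For the second, draw $M$ instances. Let $\rho$ be the smallest positive distance between them, or $1$ if there is none. Use $N=N_0+\lceil8j/(\gamma\rho)\rceil$ in Transfinite-Learner, with $N_0$ as in Lemma 3.3.

As in that lemma, fix a bad $n\ge N_0$ and resample from $z\sim P^n$. Except with probability $\eta$, $z$ contains a shattered set of size at least $\gamma n/2$. Labeling it alternately puts at least $\gamma n/4$ points in distinct components of one concept. Divide these points into $j$ groups, according to a member of $\mathcal F_1$ containing them. A group of size $s$ has diameter at most $1/s$.

The groups of size at least $\gamma n/(8j)$ together contain at least $\gamma n/8$ points. By the birthday bound, $M=O_{\gamma,\eta}(\sqrt j)$ indices hit one such group twice, except with probability $\eta$. If the indices are distinct, then $\rho\le8j/(\gamma n)$, and so $N>n$. Thus $\Pr[N\le n]\le5\eta$, as required. □

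### 3.5 The class of all subsets

We can also determine how far the two-stage learner of Theorem 1.2 extends beyond countable sets. In this subsection only, $X$ is an arbitrary infinite set, distributions have countable support, and all sets of tuples count as measurable. Theorem 3.1 and its proof hold unchanged. The cardinal $\aleph_\omega$ appears in other learning problems in [2,3].

**Theorem 3.4** *If $|X|=\aleph_m$ with $m$ finite, the class of all subsets of $X$ has dimension $\omega+m$. In general, this class is learnable in two stages if and only if $|X|<\aleph_\omega$. For $X=[0,1]$ the question is therefore independent of ZFC.*

**Proof:** Let $|X|\le\aleph_m$. By Kuratowski's theorem [18], $X^{m+1}$ is a union of $m+1$ sets, the $i$th of which meets every line in direction $i$ in a countable set. The $i$th set is a countable union of sets meeting each such line at most once, and these are $1$-small. By (1), the dimension is at most $\omega+m$. This settles the case $m=0$.

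For $m\ge1$ we show that every countable coloring of $\omega_1\times\dots\times\omega_m$ has a color containing finite boxes with all sides arbitrarily large. The case $m=1$ is clear. For $m>1$, each slice at $z\in\omega_m$ has such a color by induction, and $\aleph_m$ slices share the same one. There are only $\aleph_{m-1}$ finite boxes in the first $m-1$ coordinates. So for each side length, infinitely many of these slices contain the same box in that color.

By shrinking the sides we can make them disjoint. Thus if $|X|\ge\aleph_m$, every countable decomposition of $X^m$ has a piece $E$ such that every $E[r]$ contains a shattered tuple. By Lemma 2.1(c), $X^m$ is not $\omega$-small, and the dimension is at least $\omega+m$.

Corollary 3.1 gives the second claim. The third holds because both $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_0}>\aleph_\omega$ are consistent relative to ZFC. □

## 4 Approximating from examples

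We now allow any number of stages. Let $P_n$ be the empirical distribution of $n$ instances. For a target $T$, let $\hat\beta_n=\min_{C\in\mathcal C}P_n(C\oplus T)$, where $\oplus$ denotes symmetric difference.

### 4.1 Approximation classes

**Theorem 4.1** *If $\mathcal C$ is an approximation class, then $\hat\beta_n\to\beta$ in probability for every $P$ and $T$. The converse holds if every concept is a pointwise limit of a sequence from a fixed countable subclass $\{C_1,C_2,\dots\}$.*

**Proof:** The law of large numbers, applied to a nearly optimal concept, gives the upper bound on $\hat\beta_n$. For the lower bound, fix $\epsilon,\delta$. Choose $t$ so that the algorithm halts within $t$ examples from $P$ with probability at least $1-\delta$.

Now run it on $P_n$ by resampling. Except with probability $\delta+t^2/n$, the first $t$ indices are distinct and it halts within $t$ examples. Its output $C$ is then independent of the other $n-t$ instances. So $P_n(C\oplus T)\ge\beta-\epsilon$, except with probability $o(1)$. Since the algorithm is correct for $P_n$, we also have $P_n(C\oplus T)\le\hat\beta_n+\epsilon$, except with probability $\delta$. Hence
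$$\Pr[\hat\beta_n<\beta-2\epsilon]\le2\delta+o(1),$$
where $\epsilon$ and $\delta$ are arbitrary.

For the converse, choose $n_0$ with $\sum_{n\ge n_0}2(n+1)e^{-n\epsilon^2/18}\le\delta$. Stop at the first $n\ge n_0$ at which some $C_i$ with $i\le n$ satisfies $P_n(C_i\oplus T)\le\hat\beta_n+\epsilon/2$, and output that concept.

By dominated convergence, some $C_i$ has error rate below $\beta+\epsilon/4$. It passes the test with probability tending to one, so the algorithm halts almost surely. Fix $C^*\in\mathcal C$ with error rate at most $\beta+\epsilon/6$. By Hoeffding's inequality, with probability at least $1-\delta$, the measured error rates of $C^*,C_1,\dots,C_n$ are accurate to within $\epsilon/6$ for all $n\ge n_0$. The output then has error rate at most $\beta+\epsilon$. □

Linial, Mansour and Rivest suspected that their strongly uniformly decomposable classes need not be approximation classes. The finite subsets of $[0,1]$, decomposed by cardinality, confirm this. For uniform $P$ and $T=[0,1]$ we have $\hat\beta_n=0$ but $\beta=1$.

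### 4.2 A combinatorial characterization

A class is *universal Glivenko-Cantelli* [8] if $\sup_C|P_n(C)-P(C)|\to0$ in probability for every $P$.

**Theorem 4.2** *The following are equivalent.*

1. *$\dim\mathcal C$ is countable.*
2. *$\mathcal C$ is agnostically learnable with dynamic sampling.*
3. *Every subclass of $\mathcal C$ is an approximation class.*
4. *$\mathcal C$ is universal Glivenko-Cantelli.*
5. *$X$ contains no Cantor set all of whose finite subsets are shattered.*

The equivalence of 4 and 5 is essentially known. It can be derived from theorems of Talagrand [24] and Mycielski [21], and van Handel [25] gives a dual criterion for separable classes. The slicing argument for 3 ⇒ 4 comes from the theory of empirical risk minimization [26]. What is new is the connection with the dimension, and hence with depth.

**Proof:** Condition 1 implies 2 and 3 by Theorem 3.1(a), since passing to a subclass does not increase the dimension.

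*3 ⇒ 4.* Fix $P$. Apply Theorem 4.1 to the target $X$ and the subclass $\{C:P(C)\le a\}$, when it is nonempty. On this subclass, $\sup P_n(C)$ converges in probability to a number at most $a$. Letting $a$ range over the multiples of $1/k$ gives $\sup_C(P_n(C)-P(C))\le2/k$ with probability tending to one. The subclasses $\{C:P(C)\ge a\}$ and the empty target give the other side.

*4 ⇒ 5.* Suppose such a Cantor set exists, and let $P$ be a nonatomic distribution on it. Almost surely, some concept contains one sample of size $n$ and misses a second, independent sample. One of the two empirical measures is then off by at least $1/2$, so 4 fails.

*2 ⇒ 5.* Take the same $P$, and label its instances by independent fair coins. On this distribution, an agnostic learner for $\epsilon=\delta=1/4$ halts within some number $t$ of examples with probability greater than $3/4$. Let $m=8t^2$. A tuple $x\sim P^m$ is almost surely shattered, and resampling gives
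$$\mathbb E_x\Pr\nolimits_x[\text{halting within }t\text{ examples}]>\tfrac34-t^2/m=\tfrac12+t^2/m.$$
This contradicts Lemma 3.4.

*5 ⇒ 1.* Call a measurable set *large* if it is not $\alpha$-small for any countable $\alpha$, and suppose $X$ is large. If $E\subseteq X^m$ is large, so is $E[2]\cap S_{2m}$, by Lemma 2.1. Every countable measurable partition of a large set has a large piece, because countably many countable ordinals lie below a countable limit ordinal.

Each $S_m$ is a nonempty analytic set. So there is a continuous surjection $g_m:\mathbb N^{\mathbb N}\to S_m$, and it has a measurable right inverse $w_m$. We choose large sets $E_n\subseteq S_{2^n}$, with coordinates indexed by the binary strings of length $n$, such that:

- $E_{n+1}\subseteq E_n[2]$, where the coordinates $s0$ and $s1$ form block $s$;
- for all $m$ and all distinct strings $s_1,\dots,s_m$ of length $n$, the first $n$ digits of $w_m(x_{s_1},\dots,x_{s_m})$ are constant over $x\in E_n$.

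Start with $E_0=S_1$. Given $E_n$, partition $E_n[2]\cap S_{2^{n+1}}$ according to the finitely many digits required, and take a large piece. Choose a point $x^n\in E_n$ for each $n$.

Let $\sigma_1,\dots,\sigma_m$ be distinct infinite binary sequences. Once their prefixes $\sigma_i|n$ are distinct, put
$$u_n=w_m(x^n_{\sigma_1|n},\dots,x^n_{\sigma_m|n}).$$
The points $x^{n+1}_{\sigma_i|(n+1)}$ occupy the positions $\sigma_i|n$ in some transversal of $x^{n+1}$, and this transversal lies in $E_n$. Hence $u_{n+1}$ and $u_n$ agree in their first $n$ digits. So $u_n$ converges to some $u$, and
$$(x^n_{\sigma_1|n},\dots,x^n_{\sigma_m|n})=g_m(u_n)\longrightarrow g_m(u)\in S_m .$$

The case $m=1$ shows that $\varphi(\sigma)=\lim_nx^n_{\sigma|n}$ exists. It is continuous, because the first $n$ digits of $u$ depend only on $\sigma|n$. The case $m=2$ shows that $\varphi$ is injective. Its image is therefore a Cantor set, and the general case shows that all its finite subsets are shattered. □

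The word "subclass" cannot be dropped from condition 3. The class $\mathcal C_{FI}$ has dimension $\infty$, since it shatters every finite set. Yet it is an approximation class by Theorem 4.1, because $\hat\beta_n=\beta=0$ for every Borel target.

## 5 Conclusions

One ordinal describes what dynamic sampling can do. If it is finite, it is the VC dimension and one stage suffices. If it is countable, its quotient by $\omega$ is the least depth of a learner, and its remainder determines the size of the first stage up to squaring. If it is $\infty$, no bounded number of stages suffices for pac-learning, and no stopping rule suffices for agnostic learning.

Our algorithms need not be computable, and we have not tried to minimize their total number of examples. It remains open how that total trades off against extra stages. Our answer to the consistency question of [19] covers classes of countable dimension, and we leave it open for classes of dimension $\infty$.

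## References

[1] S. Ben-David, G. M. Benedek, and Y. Mansour. A parameterization scheme for classifying models of learnability. *Information and Computation*, 120:11–21, 1995.

[2] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1:44–48, 2019.

[3] S. Ben-David, F. Mansouri, and A. Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.

[4] G. M. Benedek and A. Itai. Nonuniform learnability. In *ICALP*, pages 82–92, 1988.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

[6] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[7] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *STOC*, 2021.

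[8] R. M. Dudley, E. Giné, and J. Zinn. Uniform and universal Glivenko-Cantelli classes. *Journal of Theoretical Probability*, 4:485–510, 1991.

[9] S. Dughmi and A. F. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346, 2026.

[10] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2:183–190, 1964.

[11] R. Freivalds and C. H. Smith. On the role of procrastination in machine learning. *Information and Computation*, 107:237–271, 1993.

[12] A. Gollakota, A. R. Klivans, and P. K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In *STOC*, 2023.

[13] N. Haghtalab, O. Montasser, and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.

[14] S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

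[15] A. S. Kechris. *Classical Descriptive Set Theory*. Springer-Verlag, 1995.

[16] V. Koltchinskii, C. T. Abdallah, M. Ariola, P. Dorato, and D. Panchenko. Improved sample complexity estimates for statistical learning control of uncertain systems. *IEEE Transactions on Automatic Control*, 45:2383–2388, 2000.

[17] W. Kubiś and S. Shelah. Analytic colorings. *Annals of Pure and Applied Logic*, 121:145–161, 2003.

[18] K. Kuratowski. Sur une caractérisation des alephs. *Fundamenta Mathematicae*, 38:14–17, 1951.

[19] N. Linial, Y. Mansour, and R. L. Rivest. Results on learnability and the Vapnik-Chervonenkis dimension. In *FOCS*, pages 120–129, 1988.

[20] E. Martin, A. Sharma, and F. Stephan. On ordinal VC-dimension and some notions of complexity. *Theoretical Computer Science*, 364:62–76, 2006.

[21] J. Mycielski. Algebraic independence and measure. *Fundamenta Mathematicae*, 61:165–169, 1967.

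[22] S. Shelah. Borel sets with large squares. *Fundamenta Mathematicae*, 159:1–50, 1999.

[23] C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16:243–258, 1945.

[24] M. Talagrand. The Glivenko-Cantelli problem. *Annals of Probability*, 15:837–870, 1987.

[25] R. van Handel. The universal Glivenko-Cantelli property. *Probability Theory and Related Fields*, 155:911–934, 2013.

[26] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[27] V. N. Vapnik and A. Y. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.
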